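\documentclass[12pt]{article}
\usepackage[vmargin=1.18in,hmargin=1.1in]{geometry}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\law}{\mathcal L}
\newcommand{\mH}{\mathcal H}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\KSD}{\mathrm{KSD}}
\newcommand{\convp}{\overset{p}{\to}}

\title{Sharp detection thresholds for composite goodness-of-fit tests through order of contact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
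The semiparametric kernelized Stein discrepancy (SKSD) test of Huang and Niu detects contamination of size $n^{-1/2}$ unless a certain mean shift vanishes. Its behaviour in the remaining directions was left open. We determine this behaviour for smooth models and prove that no test has a better rate. The threshold is $n^{-1/(2m)}$, where $m$ is the order of contact between the contamination path and the model. The possible orders are limited by the number $k$ of parameters: at almost every parameter value, each direction has $m\le k+1$ or $m=\infty$. Thus any contamination that some test detects at some polynomial rate is detected by the SKSD test once its size exceeds $n^{-1/(2k+2)}$. This exponent is attained at every point of an explicit exponential family. We also obtain the minimax threshold over a nonparametric class of contaminants, and a sharp finite-sample version for exponential families. Smoothness cannot be dispensed with. For every finite number of derivatives, we construct a model in which, for most parameter values, a simple test has a polynomial threshold while the SKSD test is powerless at all polynomial rates.
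\end{abstract}

{\small\noindent\textbf{Keywords:} Contamination, Goodness-of-fit test, Kernel method, Local power, Minimax lower bound.}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent draws from a law $\law$, and let $\{\law_\theta:\theta\in\Theta\}$, $\Theta\subseteq\R^k$, be a parametric model for them. One of the simplest ways for the model to fail is that a small fraction $\rho_n$ of the data comes from another law $G$. This leads to the problem
\begin{align}\label{eq:problem}
H_0:\law\in\{\law_\theta:\theta\in\Theta\}
\quad\text{versus}\quad
H_1:\law=(1-\rho_n)\law_{\theta_0}+\rho_nG .
\end{align}
Suppose $G$ has a square-integrable density with respect to $\law_{\theta_0}$. If the null were the single law $\law_{\theta_0}$, the smallest detectable fraction would be of order $n^{-1/2}$. Under a composite null, a change of parameter can absorb part of the contamination. We ask how much a model with $k$ parameters can absorb, and whether a practical test finds what is left.

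\subsection{Powerless directions and a geometric solution}

\paragraph{The open case.}
\citet{hn} test $H_0$ with the kernelized Stein discrepancy (KSD) of the fitted model. They calibrate it either by the parametric bootstrap or by an influence-adjusted wild bootstrap, which needs one fit and no model samples. Their Theorem~6 expresses the power at $\rho_n\asymp n^{-1/2}$ through a mean shift $\mu$. Directions with $\mu=0$ are locally powerless, and their Remark~6 leaves open what happens in these directions when $\rho_n\gg n^{-1/2}$.

\paragraph{Challenges beyond first order.}
In this range the data are not contiguous to $\law_{\theta_0}$. A direct expansion of the statistic would involve higher-order properties of the estimator, and it is not clear how many terms are needed. Nor would such an expansion say whether a slow threshold is the fault of the test or of the problem.

\paragraph{Solution through order of contact.}
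The alternatives in \eqref{eq:problem} form a straight line in the space of densities, and the model is a $k$-dimensional surface in the same space. We compare each point of the line with a nearby point of the surface. First-order theory around this moving point is then enough, and the problem becomes geometric: how closely can a line follow the surface without lying in it?

\subsection{Our contributions}

\begin{enumerate}
\item \textbf{Exact thresholds with matching lower bounds.} In a direction with order of contact $m$, both calibrations of the SKSD test have threshold $n^{-1/(2m)}$, with an explicit limiting power. No valid test has a better rate, even if it knows $\theta_0$ and $G$ (Theorem~\ref{thm:power}). The same tests are minimax rate-optimal over a nonparametric class of contaminants (Theorem~\ref{thm:minimax}).
\item \textbf{The worst exponent is $1/(2k+2)$.} In an infinitely differentiable model, no direction has a finite order above $k+1$, except at a Lebesgue-null set of parameters (Theorem~\ref{thm:gap}). In exponential families there is no exceptional set, and $k+1$ is attained (Proposition~\ref{prop:exp}). For these families we prove a finite-sample inequality that allows singular contaminants, together with a matching lower bound for all tests (Theorem~\ref{thm:dilution}).
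\item \textbf{The exact role of smoothness.} With $N$ derivatives, the SKSD test is rate-optimal through order $N$. Immediately beyond order $N$ it can lose every polynomial rate, whatever the kernel, on a set of parameters of nearly full measure (Theorem~\ref{thm:rough}).
\end{enumerate}

\subsection{Related work}

\paragraph{Kernel-based goodness-of-fit tests.}
KSD tests originate with \citet{chw} and \citet{liu}. For a point null, separation rates are studied by \citet{hag} and \citet{kal}. Lower bounds for estimating the discrepancy are given by \citet{cri} and \citet{gog}. Composite nulls are treated by \citet{key}, \citet{bru} and \citet{hn}. To our knowledge, the first-order analysis of \citet{hn} is the most precise description so far of the local power of a composite KSD test. Proposition~\ref{prop:tangent} below rests on a signed-measure version of the separation property studied by \citet{barp}. Our counterexample uses the known blindness of scores to the weights of isolated modes \citep{wen}.

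\paragraph{Rates slower than $n^{-1/2}$.}
That a first nonvanishing derivative of order $m$ produces the rate $n^{-1/(2m)}$ is familiar from models with singular information \citep{rot} and from finite mixtures \citep{chen}. Notions of contact order appear in recent work on population size \citep{ber} and on estimation near nonidentification \citep{yang}. Our second-order term is the mixture curvature of \citet{amari}, which also underlies the information matrix test \citep{white}. For skew-symmetric families, \citet{hl} show that only finitely many rates can occur. We know of no earlier bound on the possible detection rates that holds across models and depends only on their dimension.

\paragraph{Lines osculating a submanifold.}
The number $k+1$ comes from projective geometry. Extending the Monge--Cayley--Salmon theorem on ruled surfaces, \citet{lan} proved that a line which agrees with a $k$-dimensional analytic submanifold through $k+1$ derivatives at a general point lies in it. \citet{ulj} gives a version for smooth submanifolds. For analytic models, Theorem~\ref{thm:gap} is essentially Landsberg's theorem. Our proof covers finitely many derivatives and an infinite-dimensional ambient space, requires no regular choice of lines, and bounds the exceptional set.

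\subsection{Organization of the paper and notation}

Section~\ref{sec:frame} recalls the test and defines the order of contact. Section~\ref{sec:power} gives the thresholds, and Section~\ref{sec:order} bounds the order. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:disc} discusses limitations. Regularity conditions and proofs are in the Appendix.

\paragraph{Spaces and measures.}
Observations lie in $\R^d$, the set $\Theta$ is open, and $\law_\theta$ has a positive density $p_\theta$ with score $s_\theta=\nabla_x\log p_\theta$. A reference value $\theta_0$ is fixed. Unless marked otherwise, $\E$, $L^p$ and $\|\cdot\|_p$ refer to $\law_{\theta_0}$, and $L^2_0$ is the centered subspace of $L^2$. We identify a law with its density $q$ relative to $\law_{\theta_0}$. The standard normal density, distribution function and quantiles are $\varphi$, $\Phi$ and $z_\tau$. The level $\alpha\in(0,1)$ is fixed.

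\paragraph{Models and kernels.}
Put $\pi(\theta)=p_\theta/p_{\theta_0}$ and $\ell=\nabla_\theta\pi(\theta_0)$. The tangent space is $\T=\{\ell^\top w:w\in\R^k\}$, and $\Pi$ is the orthogonal projection of $L^2$ onto $\T$. The kernel $K$ has reproducing kernel Hilbert space $\mH$ and feature map $\psi(x)=K(x,\cdot)$.

\section{Contamination paths and order of contact}\label{sec:frame}

The regularity conditions of Appendix~\ref{app:reg} are in force throughout. In brief, the kernel is translation invariant with full spectral support, the Fisher information is nonsingular, and the model is \emph{$N$-smooth} for some $N\in\{2,3,\ldots,\infty\}$. The last condition means that $\pi(\theta)$ and $s_\theta$ have $N$ continuous derivatives in $L^2$.

\subsection{Preliminaries: the SKSD test and its calibrations}

Let $\xi_\theta=s_\theta\psi+\nabla_x\psi$ be the Stein feature, so that $\KSD(\law_\theta,G)=\|\E_G\,\xi_\theta(X)\|_{\mH^d}$. For an estimator $\hat\theta_n$, the statistic of \citet{hn} is
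\[
T_n=\|\widehat M_n\|^2,\qquad \widehat M_n=\frac1n\sum_{i=1}^n\xi_{\hat\theta_n}(X_i).
\]
The parametric bootstrap test $\phi_n^{\rm PA}$ compares $nT_n$ with its $(1-\alpha)$-quantile under $\law_{\hat\theta_n}$. The influence-adjusted test $\phi_n^{\rm IA}$ starts from estimates $\widehat I_i$ of the influence function at the observations and forms
\[
\widehat\Psi_i=\xi_{\hat\theta_n}(X_i)+\widehat J\,\widehat I_i,\qquad
\widehat Jw=\frac1n\sum_{i=1}^n\big(\nabla_\theta s_{\hat\theta_n}(X_i)w\big)\psi(X_i).
\]
It compares $nT_n$ with the conditional $(1-\alpha)$-quantile of $\|n^{-1/2}\sum_i w_i^*(\widehat\Psi_i-n^{-1}\sum_j\widehat\Psi_j)\|^2$, where the multipliers $w_i^*$ are i.i.d.\ with mean zero and variance one.

Call a sequence of laws $q_n$ \emph{approaching} if $\|q_n-1\|_2\to0$. No rate is required.

\begin{assumption}[Estimator]\label{ass:est}
There is a centered function $I:\R^d\to\R^k$ with $\|I\|\in L^4$ such that the following hold.
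\begin{enumerate}
\item[(a)] Under every approaching sequence, $\hat\theta_n\convp\theta_0$ and $n^{-1}\sum_i\|\widehat I_i-I(X_i)\|^2\convp0$.
\item[(b)] Under $\law_{\theta_n}$, for every sequence $\theta_n\to\theta_0$,
\[
\sqrt n(\hat\theta_n-\theta_n)=\frac1{\sqrt n}\sum_{i=1}^n\big(I(X_i)-\E_{\theta_n}I\big)+o_p(1).
\]
\end{enumerate}
\end{assumption}

Part (b) is a form of the locally uniform linearity that \citet{hn} impose for the parametric bootstrap. It is a first-order condition and concerns only null laws. Appendix~\ref{app:reg} explains why Z-estimators satisfy it. Assumption~\ref{ass:est} is understood in every statement about the two tests.

\subsection{Directions with vanishing mean shift}

Let $Jw=\E[(\nabla_\theta s_{\theta_0}(X)w)\psi(X)]$ and $\Psi=\xi_{\theta_0}+JI$. Let $\mathbb G$ be the centered Gaussian element of $\mH^d$ with the covariance of $\Psi(X)$, and let $c_\alpha$ be the $(1-\alpha)$-quantile of $\|\mathbb G\|^2$. For $g\in L^2_0$ define
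\[
\mu(g)=\E[\Psi(X)g(X)],\qquad \beta(g)=\P\big(\|\mathbb G+\mu(g)\|^2\ge c_\alpha\big).
\]
A \emph{direction} is a nonzero $r\in L^2_0$ that is bounded below. Its \emph{contamination path} is
\begin{equation}\label{eq:path}
q_t=1+tr,\qquad t\ge0\text{ small}.
\end{equation}
Problem \eqref{eq:problem} is the case $r=\dd G/\dd\law_{\theta_0}-1$. After centering, the multiplicative alternatives of \citet{hn} also have this form. In our notation, their limiting power at $t=n^{-1/2}$ is $\beta(r)$.

\begin{proposition}[Locally powerless directions]\label{prop:tangent}
Let $g\in L^2_0$. If $g\in\T$, then $\mu(g)=0$ and $\beta(g)=\alpha$. Otherwise $\mu(g)\ne0$ and $\beta(g)>\alpha$.
\end{proposition}

\citet{hn} reach this description of the powerless directions under an additional density condition on the adjusted features. The proposition shows that no such condition is needed here. In particular, the powerless directions do not depend on the estimator or the kernel.

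\subsection{Order of contact}

By the inverse function theorem, every $q$ near $1$ in $L^2$ has a unique parameter $\theta[q]$ near $\theta_0$ with $\Pi(q-\pi(\theta[q]))=0$. The residual
\[
R(q)=q-\pi(\theta[q])
\]
is the part of $q$ that the model fails to absorb. It is a $C^N$ function of $q$.

\begin{definition}[Order of contact]
The order $m(r)$ of $r\in L^2_0$ at $\theta_0$ is the smallest integer $m\le N$ for which the $m$th derivative of $t\mapsto R(1+tr)$ at zero is nonzero. In that case
\begin{equation}\label{eq:contact}
R(q_t)=t^m\kappa+o(t^m)\quad\text{in }L^2,\qquad 0\neq\kappa\in L^2_0,\quad\kappa\perp\T .
\end{equation}
If there is no such integer we write $m(r)>N$, or $m(r)=\infty$ when $N=\infty$.
\end{definition}

The map $R$ vanishes on the model near $\theta_0$ and has derivative $\mathrm{Id}-\Pi$ at $1$. The order can therefore be computed from any curve $\vartheta(t)\to\theta_0$:
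\begin{equation}\label{eq:compare}
q_t-\pi(\vartheta(t))=t^jg+o(t^j)\quad\Longrightarrow\quad R(q_t)=t^j(g-\Pi g)+o(t^j).
\end{equation}
In particular $m(r)=1$ exactly when $r\notin\T$. The case left open by \citet{hn} is $m(r)\ge2$.

\section{Power analysis beyond first order}\label{sec:power}

Call a sequence of tests $\phi_n$ \emph{valid} if $\limsup_n\E_{\theta_n}\phi_n\le\alpha$ for every sequence $\theta_n\to\theta_0$. Every test of level $\alpha$ on a neighbourhood of $\theta_0$ is valid. We write $\E_{t,r}\phi_n$ for the power against the law \eqref{eq:path}. The proofs for this section are in Appendix~\ref{app:power}.

\subsection{The threshold in a fixed direction}

\begin{theorem}[Exact threshold and lower bound]\label{thm:power}
The tests $\phi_n^{\rm IA}$ and $\phi_n^{\rm PA}$ are valid. Let $r$ be a direction, let $\rho_n\to0$, and let $\star\in\{\rm IA,PA\}$.
\begin{enumerate}
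\item[(a)] If $r$ has finite order $m\le N$ and $n^{1/(2m)}\rho_n\to a\in[0,\infty)$, then
\[
\E_{\rho_n,r}\,\phi_n^\star\to\beta(a^m\kappa),
\]
and this limit exceeds $\alpha$ if and only if $a>0$. Every valid sequence of tests satisfies
\[
\limsup_{n\to\infty}\E_{\rho_n,r}\,\phi_n\le\Phi\big(a^m\|\kappa\|_2-z_{1-\alpha}\big).
\]
\item[(b)] If $r$ has finite order $m\le N$ and $n^{1/(2m)}\rho_n\to\infty$, then $\E_{\rho_n,r}\,\phi_n^\star\to1$.
\item[(c)] If $m(r)>j$ for an integer $1\le j\le N$, and $\rho_n=O(n^{-1/(2j)})$, then every valid sequence of tests satisfies $\limsup_n\E_{\rho_n,r}\,\phi_n\le\alpha$.
\end{enumerate}
\end{theorem}

\begin{remark}[No price for adaptation or for a single fit]
The lower bounds apply to tests that know $\theta_0$, $r$ and $\rho_n$, and that can normalize and sample the model. The SKSD test matches their rate with one fixed kernel, in all directions at once and with no logarithmic loss. Its two calibrations have the same limiting power at every order. The estimator enters only through its first-order influence function.
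\end{remark}

\subsection{The minimax threshold}

We now let the contaminant vary with $n$. For $L,\eta>0$ consider
\[
\mathcal R=\big\{r\in L^2_0:\ r\ge-1,\ \|r\|_2\le L,\ \KSD(\law_{\theta_0},1+r)\ge\eta\big\}.
\]
These are the contaminants with bounded chi-squared divergence that differ from $\law_{\theta_0}$ by at least $\eta$ before dilution. They need not be smooth. A path may cross the model again at a very small $t>0$, where $H_0$ is true (see Theorem~\ref{thm:dilution}). We therefore average over the contamination fraction, and set
\[
\mathrm{Pow}(\phi_n,\rho)=\inf_{r\in\mathcal R}\frac1\rho\int_0^\rho\E_{t,r}\,\phi_n\,\dd t .
\]

\begin{theorem}[Minimax threshold]\label{thm:minimax}
Suppose $\mathcal R$ is nonempty and $\bar m=\sup_{r\in\mathcal R}m(r)$ is finite and at most $N$. Let $\rho_n\to0$. If $n^{1/(2\bar m)}\rho_n\to\infty$, then $\mathrm{Pow}(\phi_n^\star,\rho_n)\to1$ for $\star\in\{\rm IA,PA\}$. If $n^{1/(2\bar m)}\rho_n\to0$, then $\limsup_n\mathrm{Pow}(\phi_n,\rho_n)\le\alpha$ for every valid sequence of tests.
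\end{theorem}

\section{How large can the order be?}\label{sec:order}

The proofs for this section are in Appendix~\ref{app:order}.

\subsection{Exponential families}

Let $p_\theta\propto\exp(\theta^\top u)\,p_*$, where $u=(u_1,\ldots,u_k)$ is continuously differentiable and the space $V=\mathrm{span}(1,u_1,\ldots,u_k)$ has dimension $k+1$.

\begin{proposition}[Order in an exponential family]\label{prop:exp}
At every $\theta_0$, every direction $r$ has order
\[
m=\min\{j\ge1:r^j\notin V\}\le k+1,
\]
and $\kappa$ is the component of $(-1)^{m-1}r^m/m$ orthogonal to $V$.
\end{proposition}

Each order $m\in\{2,\ldots,k+1\}$ occurs. Take $p_*=\varphi$ and the statistics $(\tanh x)^j$ with $j\in\{1,\ldots,k+1\}\setminus\{m\}$. Then $r=\tanh x-\E\tanh X$ has order $m$ at every $\theta_0$.

\subsection{General models}

At a single parameter value, no bound holds for general models. Consider
\[
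p_\theta(x)=\varphi(x)\Big(1+\sum_{i=1}^k\theta_i\sin(ix)+\theta_1^m\sin((k+1)x)\Big)
\]
for small $\theta$ and any $m\ge2$. By \eqref{eq:compare}, the direction $\varphi(x)\sin(x)/p_{\theta}(x)$ has order $m$ wherever $\theta_1=0$. The next theorem shows that this can happen only on hypersurfaces.

\begin{theorem}[Gap in the possible orders]\label{thm:gap}
Suppose the model is $N$-smooth at every point of $\Theta$. The set of parameters at which some direction has a finite order $m$ with $k+2\le m\le N$ is contained in a countable union of $C^1$ hypersurfaces. In particular, it has Lebesgue measure zero.
\end{theorem}

The exceptional set does not depend on the direction. Together with Theorem~\ref{thm:power}, this gives the following dichotomy.

\begin{corollary}[The worst polynomial threshold]\label{cor:main}
Let $N=\infty$. For almost every $\theta_0$, every direction $r$ satisfies exactly one of the following.
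\begin{enumerate}
\item[(i)] Its threshold is one of $n^{-1/2},n^{-1/4},\ldots,n^{-1/(2k+2)}$, and both SKSD tests attain it.
\item[(ii)] No valid test has asymptotic power above $\alpha$ when $\rho_n=O(n^{-\delta})$, however small $\delta>0$ is.
\end{enumerate}
If $\pi$ is real-analytic, case (ii) occurs only when $q_t$ belongs to the model for all small $t$.
\end{corollary}

The last sentence holds because $t\mapsto R(q_t)$ is then analytic. Consequently, for an analytic model that contains no line segment of densities, Theorem~\ref{thm:minimax} applies with $\bar m\le k+1$ at almost every $\theta_0$.

\subsection{A finite-sample version}

For exponential families the exponent also holds in finite samples, for contaminants that need not have a density. Here $\xi_\theta=\xi_0+\sum_j\theta_j(\nabla u_j)\psi$ is defined for every $\theta\in\R^k$. Measure the misfit of a law $G$ by
\[
\Delta(G)=\inf_{\theta\in\R^k}\frac{\|\E_G\,\xi_\theta(X)\|}{(1+\|\theta\|^2)^{1/2}} .
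\]
Let $\mathcal G(L)$ be the set of laws with $\E_G[\|\xi_0\|^2+\sum_j\|(\nabla u_j)\psi\|^2]\le L^2$. For the empirical law $\hat\law_n$, the quantity $\Delta(\hat\law_n)^2$ is the smallest eigenvalue of a $(k+1)\times(k+1)$ matrix. It is a lower bound for $T_n$ whatever the estimator.

\begin{theorem}[Dilution inequality]\label{thm:dilution}
Write $G_t=(1-t)\law_{\theta_0}+tG$.
\begin{enumerate}
\item[(a)] Suppose $\law_{\theta_0},G\in\mathcal G(L)$ and $\Delta(G)\ge\eta>0$. There are $t_1,\ldots,t_k\in[0,1]$ such that
\begin{equation}\label{eq:dilution}
\Delta(G_t)\ \ge\ \frac{\eta^{k+1}}{L^k}\;t\prod_{j=1}^k|t-t_j|\qquad\text{for all }t\in[0,1].
\end{equation}
The test that rejects when $\Delta(\hat\law_n)>L/\sqrt{\alpha n}$ has level $\alpha$ on the model laws in $\mathcal G(L)$. Its power against $G_t$ is at least $1-\alpha$ for all $t\in[0,1]$ outside a set of length at most
\[
\frac{4L}\eta\Big(\frac4{\alpha n}\Big)^{1/(2k+2)} .
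\]
\item[(b)] Conversely, let $d=1$. There are $L,\eta>0$, depending only on $k$ and $K$, with the following property. For any $t_1,\ldots,t_k\in[0,1/2]$, there are an exponential family, a $\theta_0$ and a $G$ as in (a) such that every test of level $\alpha$ on the model laws in $\mathcal G(L)$ has power at most
\[
\alpha+\frac{\sqrt n}{2k+2}\;t\prod_{j=1}^k|t-t_j|
\]
against $G_t$, for all $n$ and all $t\in[0,1]$.
\end{enumerate}
\end{theorem}

Both the degree and the $k$ free zeros in \eqref{eq:dilution} are therefore necessary. Taking all $t_j=0$ shows what flexibility can cost: a fixed fraction $t<1$ of contamination stays hidden from every test until $n$ is exponentially large in $k$.

\section{Examples}\label{sec:examples}

\subsection{The four simulation models of Huang and Niu}

In each of the four main simulation models of \citet{hn}, every locally powerless direction has order two, and hence threshold $n^{-1/4}$.

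\paragraph{Gaussian family.}
A tangent direction is bounded below, so it is a polynomial of degree exactly two, and $r^2\notin V$. For instance, contaminate the standard normal law by $G(\dd x)=x^2\varphi(x)\dd x$. Then $\kappa=-(x^4-6x^2+3)/2$, and at $\rho_n=an^{-1/4}$ no valid test has limiting power above $\Phi(\sqrt6\,a^2-z_{1-\alpha})$.

\paragraph{Kernel exponential family.}
This null has $k=1$, so Proposition~\ref{prop:exp} applies directly.

\paragraph{Conditional Gaussian ring.}
At strictly negative edge coefficients, this is an exponential family with statistics $x_i^2x_{i+1}^2$. The square of a tangent direction has degree eight, so it is not in $V$.

\paragraph{Restricted Boltzmann machine.}
Here $p_\theta(x)\propto e^{-\|x\|^2/2}\prod_j\cosh(\theta_jy_j)$, where $\theta_j>0$ and the $y_j$ are linear forms in $x$, which we take to be linearly independent. Let $r=\ell^\top w$. By \eqref{eq:compare} with $\vartheta(t)=\theta_0+tw$, the order is two unless $r^2+w^\top(\nabla_\theta^2\log p_{\theta_0})w\in\T$. The Hessian is bounded in $x$, and the elements of $\T$ grow at most linearly. But $r^2$ grows quadratically along a line on which only one $y_j$, with $w_j\ne0$, varies. So the order is two.

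\subsection{A model with finitely many derivatives}

For an $N$-smooth model, Theorem~\ref{thm:power} shows that the SKSD test is rate-optimal in every direction that some test detects at rate $n^{-1/(2N)}$. This range cannot be extended.

\begin{theorem}[Failure beyond order $N$]\label{thm:rough}
Fix an integer $N\ge2$, a real $\gamma>N$ and $\eta\in(0,1)$. There are an $N$-smooth model on $\R$ with $\Theta=(0,1)$, a moment estimator satisfying Assumption~\ref{ass:est}, and a set $\Theta_*\subset\Theta$ of measure at least $1-\eta$ with the following property. At every $\theta_0\in\Theta_*$, the direction $r=\ell$ is bounded, and for $\rho_n\to0$:
\begin{enumerate}
\item[(a)] if $\rho_n=O(n^{-1/(2N)})$, no valid test has asymptotic power above $\alpha$;
\item[(b)] if $n^{1/(2\gamma)}\rho_n\to\infty$, some test of level $\alpha$ on all of $\Theta$ has power tending to one;
\item[(c)] if $\rho_n=O(n^{-\delta})$ for some $\delta>0$, the powers of $\phi_n^{\rm IA}$ and $\phi_n^{\rm PA}$ tend to $\alpha$, for every kernel satisfying Assumption~\ref{ass:kernel}.
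\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rough}. For $N\ge3$, parts (a) and (b) also show that Corollary~\ref{cor:main} needs $N=\infty$: a one-parameter model has a polynomial threshold slower than $n^{-1/4}$ on a set of positive measure.

\section{Discussion and extensions}\label{sec:disc}

In a smooth model, the locally powerless directions of the SKSD test are hard for every test. The influence-adjusted procedure already has the best rate in each of them, so refitting, model sampling and likelihood evaluation can improve only constants. How slow that rate can be is decided by the number of fitted parameters.

\paragraph{Limitations.}
Our conditions are stronger than those of \citet{hn}. We use fourth moments, differentiability of the density ratio in $L^2$, a translation-invariant kernel, and a locally uniform expansion of the estimator for both calibrations. The SKSD test attains the optimal rate, but we do not claim that it attains the power envelope of Theorem~\ref{thm:power}(a). Theorem~\ref{thm:rough}(c) concerns one estimator, and others may behave differently in that model.

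\paragraph{Singular models.}
Overfitted mixtures and Boltzmann machines with redundant units have singular information, so they fall outside our setting. It would be useful to know whether the order of contact at such points can be bounded in terms of the number of components.

\appendix

\section{Regularity conditions}\label{app:reg}

\begin{assumption}[$N$-smooth model]\label{ass:model}
There is a ball $U\subseteq\Theta$ around $\theta_0$ on which the following hold.
\begin{enumerate}
\item[(a)] The maps $\theta\mapsto\pi(\theta)$ and $\theta\mapsto s_\theta$ are $C^N$ into $L^2$ and $(L^2)^d$. The components of $\ell$ are linearly independent.
\item[(b)] The density $p_\theta(x)$ is positive, with continuous mixed derivatives up to order one in $x$ and order two in $\theta$. The envelope
$\bar s=\sup_{\theta\in U}(\|s_\theta\|+\|\nabla_\theta s_\theta\|+\|\nabla_\theta^2s_\theta\|)$ belongs to $L^4$.
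\end{enumerate}
\end{assumption}

\begin{assumption}[Kernel]\label{ass:kernel}
We have $K(x,y)=\int e^{i\omega^\top(x-y)}\Lambda(\dd\omega)$, where $\Lambda$ is a symmetric finite measure with support $\R^d$ and finite second moment.
\end{assumption}

The Gaussian, inverse multiquadric and Mat\'ern-$3/2$ kernels qualify. Functions in $\mH$ are bounded and have bounded gradients. Integration by parts therefore gives Stein's identity for every positive $C^1$ density with integrable score. In particular $\E_\theta\,\xi_\theta=0$ for $\theta\in U$.

\paragraph{Z-estimators.}
Let $\hat\theta_n$ solve $\sum_i\zeta(X_i,\theta)=0$, where $\E_\theta\zeta(X,\theta)=0$. Suppose that $\zeta$ is $C^1$ in $\theta$, that $\zeta$ and $\nabla_\theta\zeta$ have envelopes in $L^4$, and that $\E\nabla_\theta\zeta(X,\theta_0)$ is nonsingular. If the root is consistent along approaching sequences, a Taylor expansion at $\theta_n$ and Lemma~\ref{lem:array}(a) give Assumption~\ref{ass:est} for the usual plug-in influence estimates. For score matching in an exponential family, $\zeta$ is affine in $\theta$, and consistency follows from the same lemma.

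\section{Proofs of results in Sections~\ref{sec:frame} and~\ref{sec:power}}\label{app:power}

Define the Hilbert--Schmidt operator $S:L^2\to\mH^d$ by $Sg=\E[\xi_{\theta_0}g]$.

\subsection{Proof of Proposition~\ref{prop:tangent}}

\paragraph{Step 1: $S$ is injective on $L^2_0$.}
Write $p=p_{\theta_0}$ and $s=s_{\theta_0}$. By Assumption~\ref{ass:kernel},
\[
\|Sg\|^2=\int\Big\|\int e^{i\omega^\top x}\big(s(x)+i\omega\big)g(x)p(x)\,\dd x\Big\|^2\Lambda(\dd\omega).
\]
The inner integral is continuous in $\omega$, because $gp$ and $sgp$ are integrable. If $Sg=0$, it vanishes for every $\omega$. Hence $\int(sf+\nabla f)gp=0$ for all Schwartz functions $f$ by Fourier inversion, and then for all $f\in C_c^1$ by mollification. Taking $f=\chi/p$ with $\chi\in C_c^\infty$ gives $\int g\nabla\chi=0$. So $g$ is constant, and it is zero if it is centered.

\paragraph{Step 2: Two identities.}
Differentiating $\E[\xi_\theta\pi(\theta)]=0$ at $\theta_0$ gives
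\begin{equation}\label{eq:J}
Jw=-S(\ell^\top w),\qquad w\in\R^k .
\end{equation}
Next let $\theta_n=\theta_0+w/\sqrt n$. The likelihood ratio of $\law_{\theta_n}^{\otimes n}$ to $\law_{\theta_0}^{\otimes n}$ has second moment $(1+\|\pi(\theta_n)-1\|_2^2)^n=O(1)$, which implies contiguity. The expansions of Assumption~\ref{ass:est}(b) at $\theta_0$ and at $\theta_n$ therefore both hold under $\law_{\theta_n}$. Subtracting them gives $w=\lim\sqrt n\,\E_{\theta_n}I=\E[I\ell^\top]w$. Thus $\E[I\ell^\top]$ is the identity matrix.

\paragraph{Step 3: Conclusion.}
By \eqref{eq:J}, $\mu(g)=S(g-\ell^\top\E[Ig])$. By Step~1 this vanishes exactly when $g=\ell^\top\E[Ig]$. By Step~2 that happens exactly when $g\in\T$.

In particular, the covariance operator of $\Psi$ is nonzero. Let $(\lambda_j,e_j)$ be its eigenpairs with $\lambda_j>0$. Almost surely $\Psi$ lies in the closed span of the $e_j$, and hence so does $\mu(g)$. With independent standard normal variables $Z_j$,
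\[
\|\mathbb G+\mu(g)\|^2\overset d=\sum_j\big(\sqrt{\lambda_j}Z_j+\langle\mu(g),e_j\rangle\big)^2 .
\]
This law has no atoms, so $\beta$ is continuous on $L^2_0$, and $\beta(g)=\alpha$ when $\mu(g)=0$. Conditioning on all terms but one shows that the distribution function of $\|\mathbb G\|^2$ is strictly increasing near $c_\alpha$. Finally, the probability that a single term exceeds a positive number is strictly increasing in the absolute value of its shift. If $\mu(g)\neq0$, keep one nonzero shift and set the others to zero, which can only lower the power. The unshifted terms sum to less than $c_\alpha$ with positive probability, so the power is still above $\alpha$. \qed

\subsection{Two lemmas on approaching sequences}

\begin{lemma}\label{lem:array}
Let the data be drawn from an approaching sequence $q_n$, with expectation $\E_n$.
\begin{enumerate}
\item[(a)] Let $F$ take values in a separable Hilbert space. If $\|F\|\in L^2$, then $n^{-1}\sum_iF(X_i)\convp\E F$. If $\|F\|\in L^4$, then $n^{-1/2}\sum_i(F(X_i)-\E_nF)$ converges in law to the centered Gaussian element with the covariance of $F$ under $\law_{\theta_0}$.
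\item[(b)] For every $\theta_n\to\theta_0$, with $\delta_n=\hat\theta_n-\theta_n$,
\begin{equation}\label{eq:expand}
\widehat M_n=\E_n\xi_{\theta_n}+\frac1n\sum_{i=1}^n\big(\xi_{\theta_0}(X_i)-\E_n\xi_{\theta_0}\big)+J\delta_n+o_p\big(n^{-1/2}+\|\delta_n\|\big).
\end{equation}
\item[(c)] Both bootstrap critical values for $nT_n$ converge to $c_\alpha$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $g\in L^2$ we have $|\E_ng-\E g|\le\|q_n-1\|_2\|g\|_2\to0$. Taking $g=\|F\|\mathbf 1(\|F\|>M)$ gives uniform integrability, and the law of large numbers follows by truncation. If $\|F\|\in L^4$, fix an orthonormal basis $(e_j)$ and take for $g$ the functions
\begin{equation}\label{eq:three}
\langle F,e_i\rangle\langle F,e_j\rangle,\qquad \|F\|^2\mathbf 1(\|F\|>M),\qquad\sum_{j>M}\langle F,e_j\rangle^2 .
\end{equation}
They give, in turn, convergence of covariances, Lindeberg's condition and tightness.

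(b) Write $\widehat M_n-n^{-1}\sum_i\xi_{\theta_n}(X_i)=\bar J\delta_n$, where $\bar J$ is the empirical Jacobian averaged over the segment from $\theta_n$ to $\hat\theta_n$. Both endpoints tend to $\theta_0$. The envelope $\bar s$ and part (a) therefore give $\bar J\convp J$. The centered sample mean of $\xi_{\theta_n}-\xi_{\theta_0}$ has second moment at most $K(0,0)\|\theta_n-\theta_0\|^2\E_n\bar s^2/n=o(1/n)$. This proves \eqref{eq:expand}.

(c) Under $\law_{\theta_n}$ with $\theta_n\to\theta_0$, Stein's identity, \eqref{eq:expand} and Assumption~\ref{ass:est}(b) give
\begin{equation}\label{eq:null}
\sqrt n\,\widehat M_n=\frac1{\sqrt n}\sum_{i=1}^n\big(\Psi(X_i)-\E_{\theta_n}\Psi\big)+o_p(1)\overset d\to\mathbb G .
\end{equation}
So the $(1-\alpha)$-quantile $c_n(\theta)$ of $nT_n$ under $\law_\theta$ satisfies $c_n(\theta_n)\to c_\alpha$ along every such sequence. Since $\hat\theta_n\convp\theta_0$ under $q_n$, we get $c_n(\hat\theta_n)\convp c_\alpha$.

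For the influence-adjusted bootstrap, write
\[
\widehat\Psi_i-\Psi(X_i)=(\xi_{\hat\theta_n}-\xi_{\theta_0})(X_i)+(\widehat J-J)I(X_i)+\widehat J\big(\widehat I_i-I(X_i)\big).
\]
As in (b), $\widehat J\convp J$. Each of the three terms thus has empirical mean square $o_p(1)$. Also $n^{-1}\sum_i\Psi(X_i)\convp0$. The multiplier sum therefore differs from $n^{-1/2}\sum_iw_i^*\Psi(X_i)$ by a term whose conditional second moment is $o_p(1)$. By (a), the sample means of the functions \eqref{eq:three} with $F=\Psi$ converge in probability to their expectations. This gives the covariance, Lindeberg and tightness conditions conditionally on the data. Hence the conditional law of the multiplier sum converges weakly in probability to that of $\mathbb G$, and the quantile converges to $c_\alpha$.
\end{proof}

\begin{lemma}\label{lem:lecam}
Suppose $q_n\ge1/2$, $\theta_n\to\theta_0$, and $\sqrt n\,(q_n-\pi(\theta_n))\to g$ in $L^2$. Under $q_n$, both SKSD tests have limiting power $\beta(g)$. The power of any valid sequence of tests has limit superior at most $\Phi(\|g\|_2-z_{1-\alpha})$.
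\end{lemma}

\begin{proof}
Take a bounded $h\in L^2_0$. Put $h_n=h-\E_{\theta_n}h$ and $\tilde q_n=\pi(\theta_n)(1+h_n/\sqrt n)$, which is an approaching sequence of laws for large $n$. Under $\law_{\theta_n}$, the log-likelihood ratio of the sample for $\tilde q_n$ against $\pi(\theta_n)$ is
\[
\frac1{\sqrt n}\sum_{i=1}^nh_n(X_i)-\frac12\|h\|_2^2+o_p(1).
\]
By \eqref{eq:null} and Lemma~\ref{lem:array}(a) with $F=(\Psi,h)$, it is asymptotically jointly Gaussian with $\sqrt n\,\widehat M_n$, with cross-covariance $\mu(h)$. Le Cam's third lemma \citep[Section~3.10]{vw} gives $\sqrt n\,\widehat M_n\overset d\to\mathbb G+\mu(h)$ under $\tilde q_n$. With Lemma~\ref{lem:array}(c), both tests have limiting power $\beta(h)$ under $\tilde q_n$. The Neyman--Pearson lemma bounds the limiting power of any valid test under $\tilde q_n$ by $\Phi(\|h\|_2-z_{1-\alpha})$.

It remains to replace $\tilde q_n$ by $q_n$. Since $q_n\ge1/2$, we have $\|\sqrt{q_n}-\sqrt{\tilde q_n}\|_2^2\le2\|q_n-\tilde q_n\|_2^2$. The squared Hellinger distance is subadditive over products. So the total variation distance between the two sample laws is at most
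\[
\sqrt{2n}\,\|q_n-\tilde q_n\|_2\longrightarrow\sqrt2\,\|g-h\|_2 .
\]
Let $h\to g$ in $L^2_0$ and use the continuity of $\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:power}}

Validity follows from \eqref{eq:null} and Lemma~\ref{lem:array}(c). Put $\theta_n=\theta[q_{\rho_n}]$, which tends to $\theta_0$. Since $r$ is bounded below, $q_{\rho_n}\ge1/2$ for large $n$. In (a), Eqn.~\eqref{eq:contact} gives $\sqrt n\,R(q_{\rho_n})\to a^m\kappa$. In (c), Taylor's theorem gives $\sqrt n\,R(q_{\rho_n})\to0$. Both parts now follow from Lemma~\ref{lem:lecam} and Proposition~\ref{prop:tangent}.

For (b), note that $\kappa,\ell_1,\ldots,\ell_k$ are linearly independent in $L^2_0$, where $S$ is injective. By \eqref{eq:J} there is $c>0$ such that
\begin{equation}\label{eq:coercive}
\|yS\kappa+Jw\|\ge c\,(|y|+\|w\|)\qquad\text{for all }(y,w)\in\R\times\R^k .
\end{equation}
Stein's identity and \eqref{eq:contact} give
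\begin{equation}\label{eq:drift}
\E\big[\xi_{\theta[q_t]}\,q_t\big]=\E\big[\xi_{\theta[q_t]}R(q_t)\big]=t^mS\kappa+o(t^m).
\end{equation}
Since $n^{-1/2}=o(\rho_n^m)$, Eqn.~\eqref{eq:expand} becomes
$\widehat M_n=\rho_n^mS\kappa+J\delta_n+o_p(\rho_n^m+\|\delta_n\|)$.
By \eqref{eq:coercive}, $\|\widehat M_n\|\ge c\rho_n^m/2$ with probability tending to one. Hence $nT_n\convp\infty$, while the critical values converge to $c_\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

For the lower bound, take $r\in\mathcal R$ of order $\bar m$ and apply Theorem~\ref{thm:power}(a), with $a=0$, to arbitrary sequences $t_n\in[0,\rho_n]$.

For the upper bound, note that $\KSD(\law_{\theta_0},1+r)=\|Sr\|$ and that $S$ is compact. So $\mathcal R$ is weakly sequentially compact. It suffices to show that the average power tends to one along every sequence $r_n\in\mathcal R$ that converges weakly to some $r\in\mathcal R$. Let $m=m(r)\le\bar m$.

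\paragraph{Step 1: The profiled Stein mean.}
Put $M_n(\theta,t)=\E[\xi_\theta(1+tr_n)]$, and define $M$ in the same way from $r$. As $\theta$ ranges over a small closed ball around $\theta_0$, the derivatives of $\xi_\theta$ up to order $\bar m$ form a compact subset of $L^2(\law_{\theta_0};\mH^d)$. For each $F$ in that space, $g\mapsto\E[Fg]$ is a compact operator, so $\E[F(r_n-r)]\to0$. This convergence is uniform on compact sets of $F$. Hence $M_n\to M$ in $C^{\bar m}$ near $(\theta_0,0)$.

At $(\theta_0,0)$, the maps $J^*M_n$ and $J^*M$ vanish and have $\theta$-derivative $J^*J$, which is invertible by \eqref{eq:coercive}. The implicit function theorem gives curves $\vartheta_n,\vartheta$ through $\theta_0$, defined on a common interval around zero, with $J^*M_n(\vartheta_n(t),t)=J^*M(\vartheta(t),t)=0$ and $\vartheta_n\to\vartheta$ in $C^{\bar m}$. Therefore
\[
\Gamma_n(t)=M_n(\vartheta_n(t),t)\ \longrightarrow\ \Gamma(t)=M(\vartheta(t),t)\quad\text{in }C^{\bar m}.
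\]

\paragraph{Step 2: The profiled mean is rarely small.}
Let $w_t=\vartheta(t)-\theta[q_t]$. By \eqref{eq:drift} and the continuity of $\partial_\theta M$,
\[
\Gamma(t)=t^mS\kappa+Jw_t+o(t^m+\|w_t\|).
\]
So \eqref{eq:coercive} gives $\|\Gamma(t)\|\ge ct^m/2$ for small $t>0$. Since $\Gamma(0)=0$, some derivative $\Gamma^{(j)}(0)$ with $1\le j\le m$ is nonzero. Hence there are a unit vector $e$ and $c',t_0>0$ such that $\langle\Gamma_n^{(j)}(t),e\rangle\ge c'$ on $[0,t_0]$ for all large $n$.

We use the following sublevel estimate \citep[Section~2]{ccw}: if a real function $g$ satisfies $g^{(j)}\ge c'$ on an interval, then $\{|g|\le\varepsilon\}$ has length at most $C_j(\varepsilon/c')^{1/j}$. Choose $\varepsilon_n$ with $n^{-1/2}\ll\varepsilon_n\ll\rho_n^{\bar m}$. Then the set $B_n=\{t\in[0,\rho_n]:\|\Gamma_n(t)\|\le\varepsilon_n\}$ has length $O(\varepsilon_n^{1/\bar m})=o(\rho_n)$.

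\paragraph{Step 3: Power outside $B_n$.}
Take any $t_n\in[0,\rho_n]\setminus B_n$. The laws $1+t_nr_n$ form an approaching sequence. Eqn.~\eqref{eq:expand} with $\theta_n=\vartheta_n(t_n)$ gives
\[
\widehat M_n=\Gamma_n(t_n)+J\delta_n+o_p(\|\delta_n\|)+O_p(n^{-1/2}).
\]
The first two terms are orthogonal, and $\|J\delta_n\|\ge c\|\delta_n\|$. So $\|\widehat M_n\|\ge\varepsilon_n/2$ with probability tending to one, and both tests reject with probability tending to one. Since $t_n$ was arbitrary, the power tends to one uniformly on $[0,\rho_n]\setminus B_n$. \qed

\section{Proofs of results in Section~\ref{sec:order}}\label{app:order}

\subsection{Proof of Proposition~\ref{prop:exp}}

Here $\T=V\cap L^2_0$, so the claim is clear when $r\notin V$. If $r\in V$, then $r$ is continuous and nonconstant, and so takes infinitely many values. The functions $1,r,\ldots,r^{k+1}$ are then linearly independent and cannot all lie in $V$. Let $m\le k+1$ be the first exponent with $r^m\notin V$.

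The function $P_t=\sum_{j=1}^{m-1}(-1)^{j-1}t^jr^j/j$ belongs to $V$. Hence $e^{P_t}/\E e^{P_t}=\pi(\vartheta(t))$ for a curve $\vartheta(t)\to\theta_0$. Because $\Theta$ is open, $u$ has exponential moments, and $t\mapsto e^{P_t}$ is smooth into $L^2$ near zero. Since $P_t$ is the Taylor polynomial of $\log(1+tr)$,
\[
e^{P_t}=1+tr-\frac{(-1)^{m-1}}mt^mr^m+O(t^{m+1})\quad\text{in }L^2 .
\]
After normalization, $q_t-\pi(\vartheta(t))=(-1)^{m-1}t^m(r^m-\E r^m)/m+O(t^{m+1})$. Now apply \eqref{eq:compare}. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}

It is enough to work in a neighbourhood of one point $\theta_0$, and with one integer $m$ satisfying $k+2\le m\le N$. Near $\theta_0$ we may use $v=\Pi\pi(\theta)\in\T\cong\R^k$ as the parameter. The model becomes a graph,
\[
p_v/p_{\theta_0}=1+v+f(v),
\]
where $f$ is a $C^N$ map into the orthogonal complement of $\T$ in $L^2$. We write $D^jf(v)[w^j]$ for its $j$th derivative evaluated at $(w,\ldots,w)$.

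\paragraph{Step 1: The order at a nearby point.}
A direction $r$ of order at least two at $v$ is tangent there, so $rp_v/p_{\theta_0}=w+Df(v)w$ for some $w\in\T$. We claim that its order is $m$ if and only if
\begin{equation}\label{eq:jets}
D^jf(v)[w^j]=0\quad(2\le j<m),\qquad D^mf(v)[w^m]\ne0 .
\end{equation}
By the definition and \eqref{eq:compare}, the order exceeds $j\le N$ exactly when there is a $C^N$ curve $v(t)$ through $v$ such that $p_{v(t)}$ and $(1+tr)p_v$ have the same Taylor coefficients through order $j$. These coefficients may be computed after dividing by $p_v$ or after dividing by $p_{\theta_0}$. The results agree, because both weighted $L^2$ spaces embed continuously and injectively in $L^1(\R^d)$. In the graph representation, the $\T$-component of the condition says that $v(t)=v+tw+o(t^j)$. The orthogonal component then says that $D^if(v)[w^i]=0$ for $2\le i\le j$. This proves the claim.

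\paragraph{Step 2: A consequence of the Cayley--Hamilton theorem.}
Let $w(\cdot)$ be a $C^1$ vector field near $v$, and put $c_j(\cdot)=D^jf(\cdot)[w(\cdot)^j]$. This function is $C^1$ for $j<m$. We claim that
\begin{equation}\label{eq:CH}
c_j(v)=0\ \text{ and }\ Dc_j(v)=0\ \text{ for all }2\le j<m\quad\Longrightarrow\quad c_m(v)=0 .
\end{equation}
Write $w=w(v)$, and let $A=Dw(v)$, a $k\times k$ matrix. Define linear maps $B_jy=D^jf(v)[w^{j-1},y]$. The chain rule gives $0=Dc_j(v)=B_{j+1}+jB_jA$ for $2\le j<m$. By induction,
\[
c_j(v)=B_jw=(-1)^j(j-1)!\,B_2A^{j-2}w,\qquad 2\le j\le m .
\]
Since $m\ge k+2$, the hypothesis gives $B_2A^iw=0$ for $0\le i\le k-1$. By the Cayley--Hamilton theorem, $A^{m-2}$ is a linear combination of these powers of $A$. Hence $c_m(v)=0$.

\paragraph{Step 3: Countably many vector fields suffice.}
If \eqref{eq:jets} holds at $(v,w)$, there are open balls $O\ni v$ and $O'\ni w$, with rational centers and radii, such that $D^mf(v')[w'^m]\ne0$ on $O\times O'$. There are countably many such pairs of balls, so we fix one. The function
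\[
F_v(w)=\sum_{j=2}^{m-1}\big\|D^jf(v)[w^j]\big\|_2^2
\]
is a real polynomial in $w$ of degree at most $2m-2$. Its coefficient vector $\mathbf a(v)$ is $C^1$ in $v$. We must cover the set $Z=\{v\in O:F_v\text{ has a zero in }O'\}$.

We use two facts about semialgebraic sets \citep[Chapter~6, (1.2), and Chapter~7, (3.2)]{vdd}. First, a semialgebraic family of nonempty sets has a semialgebraic selection. Second, the domain of a semialgebraic map splits into finitely many pieces, on each of which the map is the restriction of a $C^1$ map defined on an open set. Apply them to the zeros in $O'$ of polynomials of degree at most $2m-2$. We obtain finitely many $C^1$ maps $\sigma_i$, defined on open sets of coefficient vectors, such that for each $v\in Z$ one of the points $w_i(v)=\sigma_i(\mathbf a(v))$ is a zero of $F_v$ in $O'$. Each $w_i$ is a $C^1$ vector field on an open set.

\paragraph{Step 4: Conclusion.}
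Let $v\in Z$, choose $i$ as above, and form the functions $c_j$ from the field $w_i$. Then $c_j(v)=0$ for $2\le j<m$, and $c_m(v)\ne0$ by the choice of $O$ and $O'$. By \eqref{eq:CH}, $Dc_j(v)\ne0$ for some $j<m$. So for some element $e$ of a fixed countable orthonormal basis of $L^2$, the real $C^1$ function $\langle c_j,e\rangle$ vanishes at $v$ and has nonzero gradient there. The set of all points with these two properties is a $C^1$ hypersurface. There are countably many choices of $(i,j,e)$. \qed

\subsection{Proof of Theorem~\ref{thm:dilution}}

For a law $G$, define $A_G:\R^{k+1}\to\mH^d$ by
$A_G(y_0,y)=\E_G[y_0\xi_0+\sum_jy_j(\nabla u_j)\psi]$.
Then $\Delta(G)$ is the smallest singular value of $A_G$. The operator $A_G$ is affine in $G$, and $\|A_G\|\le L$ on the convex set $\mathcal G(L)$.

\paragraph{Step 1: The inequality in (a).}
Let $Q$ be an isometry from $\R^{k+1}$ onto the range of $A_G$, and put $P(t)=\det(Q^*A_{G_t})$. This is a polynomial of degree at most $k+1$. Stein's identity gives $A_{G_0}(1,\theta_0)=0$, so $P(0)=0$. Writing the absolute determinant as a product of singular values gives
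\[
|P(1)|\ge\eta^{k+1},\qquad|P(t)|\le L^k\Delta(G_t).
\]
Factor $P(t)=P(1)\,t\prod_j(t-z_j)/(1-z_j)$, with at most $k$ complex roots $z_j$. Let $t_j$ be the point of $[0,1]$ nearest to $z_j=x+iy$. For $t\in[0,1]$,
\[
\frac{|t-z_j|^2}{|1-z_j|^2}=\frac{(t-x)^2+y^2}{(1-x)^2+y^2}\ge(t-t_j)^2 .
\]
Indeed, the ratio is at least $((t-x)^2+y^2)/(1+y^2)\ge(t-x)^2$ if $0\le x\le1$. It is at least $(t-x)^2/(1-x)^2\ge t^2$ if $x<0$, and at least one if $x>1$. If there are fewer than $k$ roots, choose the remaining $t_j$ arbitrarily in $[0,1]$. This proves \eqref{eq:dilution}.

\paragraph{Step 2: The test in (a).}
For data from $\law\in\mathcal G(L)$, the expected squared Hilbert--Schmidt norm of $A_{\hat\law_n}-A_\law$ is at most $L^2/n$. So $|\Delta(\hat\law_n)-\Delta(\law)|\le L/\sqrt{\alpha n}$ with probability at least $1-\alpha$. This gives the level. It also gives power at least $1-\alpha$ unless
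\[
t\prod_{j=1}^k|t-t_j|\le\Big(\frac L\eta\Big)^{k+1}\frac2{\sqrt{\alpha n}} .
\]
By P\'olya's theorem \citep{az}, the real points at which a monic polynomial of degree $k+1$ has modulus at most $\varepsilon$ form a set of length at most $4\varepsilon^{1/(k+1)}$. The stated bound follows.

\paragraph{Step 3: The family in (b).}
Let $p_*=\varphi$, $\theta_0=0$, $r(x)=\frac12\tanh x$ and $G(\dd x)=(1+r(x))\varphi(x)\dd x$. Let $u_j(x)$ be the divided difference of $t\mapsto\log(1+tr(x))$ at the nodes $0,t_1,\ldots,t_j$, with repetitions allowed. The $u_j$ and their derivatives are bounded, uniformly in the nodes. So one constant $L$ puts $G$ and all $\law_\theta$ with $\theta\in[-1,1]^k$ in $\mathcal G(L)$. Stein's identity for $G$ gives
\[
A_G(y_0,y)=\E_G\Big[\frac{\dd}{\dd x}\Big(\sum_jy_ju_j-y_0\log(1+r)\Big)\,\psi\Big].
\]
Because $\Lambda$ has full support, this vanishes only if the derivative inside is identically zero.

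View the functions involved as functions of $z=r(x)$. The $z$-derivatives of $u_1,\ldots,u_k$ span the same space as the $k$ nonzero functions $\partial_t^i\{t/(1+tz)\}$, where $t$ is a node and $i$ is less than its multiplicity. For $t>0$ such a function has a single pole, of order $i+1$, at $-1/t\le-2$. For $t=0$ and $i\ge1$ it is a nonzero multiple of $z^{i-1}$. These functions and $1/(1+z)$ are linearly independent. Hence $V$ has dimension $k+1$ and $\Delta(G)>0$. Since $\Delta(G)$ is continuous in $(t_1,\ldots,t_k)\in[0,1/2]^k$, it has a positive lower bound $\eta$.

\paragraph{Step 4: The lower bound in (b).}
Put $\vartheta_j(t)=t\prod_{i=1}^{j-1}(t-t_i)\in[-1,1]$. Newton's interpolation formula gives $\log(1+tr)=\vartheta(t)^\top u+e_t$. Since $|r|\le1/2$, the $(k+1)$th derivative of $\log(1+tr)$ in $t$ is at most $k!$ in absolute value on $[0,1]$. Therefore
\[
\sup_x|e_t(x)|\le\varepsilon_t:=\frac{t}{k+1}\prod_{j=1}^k|t-t_j| .
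\]
The law $\law_{\vartheta(t)}$ is proportional to $e^{-e_t}G_t$. By Hoeffding's lemma,
\[
\mathrm{KL}(G_t\,\|\,\law_{\vartheta(t)})=\E_{G_t}e_t+\log\E_{G_t}e^{-e_t}\le\varepsilon_t^2/2 .
\]
By Pinsker's inequality, the two sample laws are within $\sqrt n\,\varepsilon_t/2$ in total variation. \qed

\section{Proof of Theorem~\ref{thm:rough}}\label{app:rough}

The model bends only in short intervals of parameters. At each scale of bending, it moves mass between two modes that are separated by very deep valleys. Put $\epsilon=(\gamma-N)/(N+1)$. Constants $c,C>0$ do not depend on $j$, $t$ or $n$.

\paragraph{Step 1: The modes.}
Let $p_*(x)=\sum_{j\in\mathbb Z}a_j\varphi(x-j|j|)$, with probabilities $a_j\propto2^{-\epsilon|j|}$. This density is even. Its score is a conditional expectation of a standard normal variable, so it has all moments.

For $j\ge2$, let $g_j$ be a smooth odd function with $|g_j|\le1$ and $|g_j'|\le2$. On the positive half-line, require it to equal one on $[j^2-j+1,j^2+j-1]$ and to vanish outside $(j^2-j,j^2+j)$. Let $b\ne0$ be smooth and odd, with $|b|\le1/4$, and let it vanish outside $(-2,2)$. These functions are centered under $p_*$, and no two of them are nonzero at the same point. The derivative $g_j'$ is supported on four unit intervals, each at distance at least $j-1$ from every mixture center. Hence
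\begin{equation}\label{eq:modes}
v_j:=\int g_j^2p_*\ge c\,2^{-\epsilon j},\qquad\int|g_j'|\,p_*\le Ce^{-(j-1)^2/2}.
\end{equation}

\paragraph{Step 2: The model.}
Let $h_j=\eta_0\,2^{-(1+\epsilon)j}$ with $0<\eta_0\le1/4$, and let $\nu_j=\lambda\,2^{-(\gamma-1-\epsilon)j}$ with $\lambda>0$. Fix a smooth probability density $\chi$ supported in $[-1,1]$. Define $f_j$ on $[0,1]$ by $f_j(0)=f_j'(0)=0$ and
\[
f_j''(\theta)=\frac{\nu_j}{h_j}\sum_{i\in\mathbb Z}\chi\Big(\frac{\theta-i2^{-j}}{h_j}\Big).
\]
Let $\Theta_*$ be the set of $\theta\in(0,1)$ whose distance from $2^{-j}\mathbb Z$ is at least $2h_j$ for every $j\ge2$. Its complement has measure at most $4\eta_0\sum_j2^{-\epsilon j}$, and we choose $\eta_0$ so that this is at most $\eta$. By the choice of $\epsilon$,
\[
\|f_j\|_{C^N}\le C\nu_jh_j^{1-N}=C\lambda\eta_0^{1-N}2^{-\epsilon j}.
\]
Choose $\lambda$ so that $\sum_j\|f_j\|_{C^N}\le1/4$, and set
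\[
p_\theta=p_*\Big(1+\theta b+\sum_{j\ge2}f_j(\theta)g_j\Big).
\]
The bracket lies in $[3/4,5/4]$. Both it and its $x$-derivative are $C^N$ in $\theta$ in the supremum norm. So Assumption~\ref{ass:model} holds at every point, and $\ell$ is bounded.

Let $\tau=b/\int b^2p_*$, so that $\E_\theta\tau=\theta$. Take for $\hat\theta_n$ the sample mean of $\tau$, replaced by $1/2$ when it falls outside $\Theta$, and put $\widehat I_i=\tau(X_i)-\hat\theta_n$. Since $\tau$ is bounded, Assumption~\ref{ass:est} holds with $I=\tau-\theta_0$.

Fix $\theta_0\in\Theta_*$. For small $t$, the path in the direction $\ell$ has Lebesgue density
\begin{equation}\label{eq:roughpath}
\bar p_t=p_{\theta_0+t}-p_*\sum_{j\ge2}d_j(t)g_j,\qquad d_j(t)=\int_0^t(t-y)f_j''(\theta_0+y)\,\dd y ,
\end{equation}
and $\bar p_t/p_*\in[1/2,3/2]$. The mean of $\tau$ under $\bar p_t$ is $\theta_0+t$.

\paragraph{Step 3: Part (a).}
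Each $f_j''$ vanishes near $\theta_0$. So the derivatives of $\pi$ of orders $2,\ldots,N$ vanish at $\theta_0$, and $q_t-\pi(\theta_0+t)=o(t^N)$. By \eqref{eq:compare}, $m(\ell)>N$. Theorem~\ref{thm:power}(c) applies.

\paragraph{Step 4: Part (b).}
Choose $j$ with $\rho_n/8<2^{-j}\le\rho_n/4$. The interval $[\theta_0,\theta_0+\rho_n/2]$ contains a full period of $f_j''$, over which $f_j''$ has integral $\nu_j$. So $d_j(\rho_n)\ge\nu_j\rho_n/2$, and \eqref{eq:modes} gives $v_jd_j(\rho_n)\ge c\rho_n^\gamma$.

Let $\tilde\theta_n$ be the sample mean of $\tau$ projected onto $[0,1]$, and put
\[
Y_n=\frac1n\sum_{i=1}^ng_j(X_i)-v_jf_j(\tilde\theta_n).
\]
The functions $g_j$, $\tau$ and $v_jf_j'$ are uniformly bounded. So there is $C_0$ such that $Y_n$ has second moment at most $C_0^2/n$ under every null law. By \eqref{eq:roughpath}, the same bound holds for $Y_n+v_jd_j(\rho_n)$ under $\bar p_{\rho_n}$. The test that rejects when $|Y_n|>C_0/\sqrt{\alpha n}$ therefore has level $\alpha$. Its power tends to one when $\sqrt n\,\rho_n^\gamma\to\infty$.

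\paragraph{Step 5: Part (c).}
By the definition of $\Theta_*$, $d_j(t)=0$ unless $h_j<t$. For small $t$, the inequality $h_j<t$ forces $j\ge c\log(1/t)$. By \eqref{eq:roughpath}, the scores of $p_{\theta_0+t}$ and $\bar p_t$ differ by at most $C\sum_{j:h_j<t}|g_j'|$. Stein's identity for $\bar p_t$ and \eqref{eq:modes} now give
\[
\Big\|\int\xi_{\theta_0+t}\,\bar p_t\Big\|
=\Big\|\int\big(s_{\theta_0+t}-\nabla_x\log\bar p_t\big)\psi\,\bar p_t\Big\|
\le C\sum_{j:h_j<t}e^{-(j-1)^2/2}\le Ce^{-c\log^2(1/t)} .
\]
If $t=\rho_n=O(n^{-\delta})$, this is $o(n^{-1/2})$. Apply \eqref{eq:expand} with $\theta_n=\theta_0+\rho_n$. With probability tending to one, $\delta_n=n^{-1}\sum_i(I(X_i)-\E_nI)$. Hence
\[
\sqrt n\,\widehat M_n=\frac1{\sqrt n}\sum_{i=1}^n\big(\Psi(X_i)-\E_n\Psi\big)+o_p(1)\overset d\to\mathbb G
\]
by Lemma~\ref{lem:array}(a). By Lemma~\ref{lem:array}(c), both rejection probabilities tend to $\alpha$. \qed

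\end{document}
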